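\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\theoremstyle{definition}
\newtheorem{exam}{\bf Example}
\newtheorem{rem}{\bf Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A conditional lower bound for the stochastic queue $l$-core problem on a tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the time needed to find a stochastic queue $l$-core of a tree is studied. This is a path of length $l$ that minimizes $\beta$ times the response time of an $M/G/1$ server plus $1-\beta$ times the travel time of the clients. Zaferanieh and Fathali gave an algorithm with time bound $\max\{O(n^2l),O(n^2\log^2n)\}$. For every fixed rational $\beta\in(0,1]$ other than $1/4$, we reduce Hopcroft's point--line incidence problem to the case of unit edge lengths and $l=9$, where the path may end inside edges. Hence no algorithm runs in $O(n^{4/3-\gamma})$ time, $\gamma>0$, unless one does for Hopcroft's problem on polynomially bounded integers. When the lengths and the positions of the ends are integers, we give an algorithm with $O(nl\log^3n)$ expected time. For the same values of $\beta$ and $l=\Theta(n^\alpha)$, $0<\alpha\le1/3$, its exponent is optimal, provided that Hopcroft's problem stays hard for points on $n^{1/3}$ consecutive columns of the integer grid.
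\end{abstract}

\section{Introduction}
A core of a tree is a path with the smallest total weighted distance to the vertices, and an $l$-core is the best path under a restriction $l$ on its length. Morgan and Slater \cite{MS80} found a core in linear time. Becker et al. \cite{B02} found an $l$-core in $O(n\log^2n)$ time. Alstrup et al. \cite{A97} gave linear or almost linear algorithms for several versions, including paths that end inside edges.

Berman et al. \cite{BLC85} studied the location of a mobile server that behaves as an $M/G/1$ queue. Zaferanieh and Fathali \cite{ZF17} joined the two models: clients walk to a path, and the server moves along the path to meet them. Their algorithm for the best path of length $l$ runs through integer positions of the ends, and its stated time bound is $\max\{O(n^2l),O(n^2\log^2n)\}$. Moshtagh et al. \cite{M19} added state-dependent congestion. Fathali and Zaferanieh \cite{FZ25} gave a polynomial algorithm that also chooses the length. We know of no earlier lower bound that separates the queue problem from the classical one.

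Hopcroft's problem asks whether one of $m$ given points in the plane lies on one of $m$ given lines. Chan and Zheng \cite{CZ22} solved it in $O(m^{4/3})$ time. The exponent is conjectured to be optimal, and Erickson \cite{E96} proved this for the class of partitioning algorithms. We use two forms of the conjecture.
\begin{description}
\item[(H1)] There is no $\gamma>0$ such that Hopcroft's problem with polynomially bounded integer data can be solved in $O(m^{4/3-\gamma})$ expected time.
\item[(H2)] The same holds when the abscissae of the points lie in $\{0,1,\dots,\lfloor m^{1/3}\rfloor\}$.
\end{description}
Both are unproved, and (H2) is the stronger and less studied one. Its instances include the grids of Elekes \cite{El02}, which have the extremal number $\Theta(m^{4/3})$ of incidences.

In this paper, the following results are proved. The first two hold for every fixed rational weight $\beta\in(0,1]$ of the response time, except $\beta=1/4$. The third holds for all $\beta\in(0,1]$.
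\begin{enumerate}
\item Under (H1), the queue $l$-core with unrestricted ends cannot be found in $O(n^{4/3-\gamma})$ time, even if all edges have length one and $l=9$ (Corollary \ref{unit}).
\item Under (H2), the problem with integer lengths and integer positions of the ends cannot be solved in $O((nl)^{1-\gamma})$ time for $l=\Theta(n^\alpha)$, for any fixed $0<\alpha\le1/3$ (Corollary \ref{grid}).
\item That problem can be solved in $O(nl\log^3n)$ expected time. If both ends must be vertices, $O(n\log^3n)$ expected time suffices (Theorem \ref{upper}).
\end{enumerate}
So for integer positions a factor of almost $n$ can be removed from the bound of \cite{ZF17}, and under (H2) no further polynomial factor can be removed in this range of $l$.

The idea of squaring the incidence equation, so that incidences become minimizers, is taken from Erickson's reduction to halfspace emptiness in five dimensions \cite{E95}. It does not apply directly, because the two halves of a path interact only through a bilinear form of rank two, and such an interaction is easy to optimize. The new step is to obtain the missing terms of the square from the way the two ends share the prescribed length. The algorithm uses the rank-two form together with standard tools, among them Chan's randomized optimization technique \cite{C99}.

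The model is recalled in Section 2, and the objective is decomposed in Section 3. Section 4 contains the lower bounds and Section 5 the algorithm.

\section{Problem formulation}
Let $T=(V,E)$ be a tree with $n$ vertices and positive edge lengths. Vertex $v$ generates Poisson demands at rate $\lambda_v$. A path $P$ is the arc between two points of $T$, which may be interior to edges. The terms of the model are listed in Table \ref{terms}.

\begin{table}[h]
\centering\small
\begin{tabular}{ll}
$\lambda=\sum_v\lambda_v$, \ $w_v=\lambda_v/\lambda$ & total rate, and weight of $v$\\
$\pi(v)$ & point of $P$ closest to $v$\\
$s(v)=\sum_{v'}w_{v'}\,d(\pi(v'),\pi(v))$ & service time of a demand from $v$\\
$\overline S(P)=\sum_vw_vs(v)$ & mean service time\\
$\overline{S^2}(P)=\sum_vw_vs(v)^2$ & second moment of the service time\\
$\overline T_1(P)=\sum_vw_v\,d(v,\pi(v))$ & mean travel time of the clients
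\end{tabular}
\caption{Notation, following \cite{ZF17}.}\label{terms}
\end{table}

Let $0<\beta\le1$. A path is \emph{stable} if $\lambda\overline S(P)<1$, and then its objective value is
\[
F(P)=\beta\left(\frac{\lambda\overline{S^2}(P)}{2(1-\lambda\overline S(P))}+\overline S(P)\right)+(1-\beta)\overline T_1(P).
\]
Otherwise $F(P)=\infty$. A \emph{queue $l$-core} minimizes $F$ over the paths of length exactly $l>0$. This is the objective of \cite{ZF17} at unit speed, with the conventions used there for the $l$-core: no on-site service time and no construction cost.

If $l$ and all edge lengths are integers, a path is \emph{integral} when its ends are at integer distances from the vertices. An \emph{integral queue $l$-core} minimizes $F$ over the integral paths of length $l$.

Arithmetic operations have unit cost. The reductions in Corollaries \ref{unit} and \ref{grid} use only numbers of $O(\log n)$ bits, so they are also valid on a word RAM. The hypotheses are understood in the same model as the algorithm that they exclude.

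\section{Properties}
An \emph{arm} at a vertex $c$ is a path $A$ that starts at $c$. It consists of segments $e$, all of which are whole edges except possibly the last. Let $\ell_e$ be the length of $e$. Let $g_e$, the \emph{load} of $e$, be the total weight of the vertices that $e$ separates from $c$. Put
\begin{equation}\label{azq}
\begin{gathered}
a(A)=\sum_e\ell_eg_e,\qquad z(A)=\sum_e\ell_eg_e(1-2g_e),\\
q(A)=\sum_{e,e'}\ell_e\ell_{e'}(1-2g_e)(1-2g_{e'})\min\{g_e,g_{e'}\},
\end{gathered}
\end{equation}
and $u(A)=(a(A),z(A))$. If $A$ has length $L$ and is extended by a segment of length $t$ and load $g$, then $a$, $z$ and $q$ increase by
\begin{equation}\label{ext}
gt,\qquad g(1-2g)t,\qquad 2g(1-2g)(L-2a(A))t+g(1-2g)^2t^2,
\end{equation}
respectively.

\begin{lem}\label{arms}
Let $P=A\cup A'$, where $A$ and $A'$ are arms that meet only at $c$. Let $a=a(A)+a(A')$, and define $z$ and $q$ in the same way. Then
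\[
\overline T_1(P)=\overline T_1(c)-a,\qquad \overline S(P)=a+z,\qquad \overline{S^2}(P)=(a+z)^2-z^2+q .
\]
\end{lem}
\begin{proof}
Let $\chi_e(v)$ be $1$ if $e$ separates $v$ from $c$, and $0$ otherwise. Then $d(v,\pi(v))=d(v,c)-\sum_e\ell_e\chi_e(v)$, with the sum over both arms. This gives the first equality.

A segment $e$ lies between $\pi(v)$ and $\pi(v')$ exactly when $\chi_e(v)\ne\chi_e(v')$. Therefore
\[
s(v)=a+Z(v),\qquad\text{where } Z(v)=\sum_e\ell_e(1-2g_e)\chi_e(v).
\]
The weighted mean of $Z$ is $z$. The weighted mean of $\chi_e\chi_{e'}$ is $\min\{g_e,g_{e'}\}$ if the two segments lie in the same arm, and $0$ otherwise. So the weighted mean of $Z^2$ is $q$, and the other two equalities follow.
\end{proof}

\begin{exam}
Let $T$ be a path $v_1v_2v_3$ with unit lengths and equal weights, and let $c=v_2$. Each edge is an arm with $(a,z,q)=(1/3,1/9,1/27)$, so $\overline{S^2}(T)=22/27$. This agrees with the service times $1,2/3,1$. The second-moment recursion in Lemma 1 of \cite{ZF17} omits a term and gives $20/27$ here. For this reason we work from the definitions and do not use that recursion.
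\end{exam}

Put $\kappa=(1-\beta)/\beta$. For a real number $\theta$ and $u=(a,z)$, define
\begin{equation}\label{N}
N(u)=(a+z)^2-z^2+2\Big(\frac1\lambda-a-z\Big)(a+z-\kappa a-\theta).
\end{equation}
The part of $N$ of degree two is $u^TBu$, where
\[
B=\begin{pmatrix}2\kappa-1&\kappa-1\\ \kappa-1&-2\end{pmatrix},\qquad \det B=2-\beta^{-2}.
\]
Substituting Lemma \ref{arms} in $F$ gives the following.

\begin{cor}\label{thr}
Let $\tau=\beta\theta+(1-\beta)\overline T_1(c)$. For a stable path $P=A\cup A'$ as in Lemma \ref{arms},
\[
F(P)-\tau=\frac{\beta\lambda\,H(P)}{2(1-\lambda\overline S(P))},\quad\text{where } H(P)=q(A)+q(A')+N\big(u(A)+u(A')\big).
\]
\end{cor}

\section{Lower bounds for the queue $l$-core problem}
In this section, a rational $\beta\in(0,1]$, $\beta\ne1/4$, is fixed.

\begin{thm}\label{main}
Let $k$ be a positive integer. Let $m$ lines $y=p_ix+r_i$ and $m$ points $(x_j,y_j)$ with $0\le x_j\le k$ be given by rational numbers whose numerators and denominators are at most $M$ in absolute value. Put $K=\max\{2,m,k,M\}$ and $l=3k+6$. With $O(m)$ operations on numbers of $O(\log K)$ bits, one can construct a number $\tau'$ and a tree with $8m+3$ vertices, edge lengths in $\{1,k\}$ and positive rational rates, such that:
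\begin{enumerate}
\item If no point lies on a line, then $F(P)>\tau'$ for every path $P$ of length $l$.
\item If some point lies on a line, then $F(P)<\tau'$ for some path $P$ of length $l$. This path is integral if all $x_j$ are integers.
\end{enumerate}
\end{thm}

The tree has one leg for each line and one for each point. Its weights are chosen so that $H$ is, up to a negligible error, a sum of two squares that can both be small only at an incidence.

The construction uses a small parameter $\eps$. We write $O^*(\eps^h)$ for a quantity whose norm is at most $K^C\eps^h$ whenever $\eps\le K^{-C}$, where $C$ depends only on $\beta$. The symbol $\equiv$ means equality up to $O^*(\eps^{10})$. Only finitely many such estimates occur, and all are uniform over the lines, the points and the paths. We take $\eps=(2K)^{-C'}$ with a sufficiently large integer $C'=C'(\beta)$.

\subsection{The tree}
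A centre $c$ is joined to a red hub and a blue hub by two edges of length $k$. Each hub carries $m$ legs. A leg has four edges, of lengths $1,1,1,k$ in this order. Its first three edges form its \emph{stem}, and the last is its \emph{tail}.

A path that does not have $c$ as an interior point has length at most $2k+6<l$. An arm at $c$ has length at most $2k+3$, so both arms of a path of length $l$ have length at least $k+3$. Hence the paths of length $l$ are exactly the paths $P_{ij}(t)$, $0\le t\le k$, that cover length $t$ of the $i$th red tail and length $t'=k-t$ of the $j$th blue tail.

For a stem with loads $g_1>g_2>g_3$, let $\Phi(g)$ be the triple $(a,z,q)$ obtained by applying (\ref{azq}) to the stem alone. This is a polynomial map with
\[
a=g_1+g_2+g_3,\quad z=a-2(g_1^2+g_2^2+g_3^2),\quad q=g_1+3g_2+5g_3+O(|g|^2).
\]
At $g^*=\eta(4,2,1)$, its Jacobian matrix $J$ satisfies
\[
\det J=-4\eta\det\begin{pmatrix}1&1&1\\4&2&1\\1&3&5\end{pmatrix}+O(\eta^2)=8\eta+O(\eta^2).
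\]
Put $\eta=\eta_0/m$, where $\eta_0\le1/100$ is a positive rational constant so small that $\det J\ge\eta$ for all $m$. Then $J^{-1}=O^*(1)$. Write $\Phi(g^*)=(a^*,z^*,q^*)$ and $u^*=(a^*,z^*)$. We have $0\le z^*\le a^*=7\eta$ and $0\le q^*\le15\eta$.

The following lemma shows that the three values of a stem can be adjusted independently.

\begin{lem}\label{stem}
Given a vector $\sigma=O^*(\eps)$ in $\mathbb R^3$, a constant number of arithmetic operations yields loads $g=g^*+O^*(\eps)$ with $\Phi(g)\equiv\Phi(g^*)+\sigma$.
\end{lem}
\begin{proof}
Put $g^{(0)}=g^*$, $e_h=\Phi(g^{(h)})-\Phi(g^*)-\sigma$ and $g^{(h+1)}=g^{(h)}-J^{-1}e_h$. Suppose that $g^{(h)}=g^*+O^*(\eps)$ and $e_h=O^*(\eps^{h+1})$, as is true for $h=0$. Then $g^{(h+1)}=g^*+O^*(\eps)$, and the Jacobian matrix is $J+O^*(\eps)$ between these two points. Hence
\[
e_{h+1}=e_h-(J+O^*(\eps))J^{-1}e_h=O^*(\eps^{h+2}).
\]
Take $g=g^{(9)}$.
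\end{proof}

Choose an integer $C_0\ge18$, depending only on $\beta$, such that $(\kappa-2)(C_0-2)\ge10$ if $\kappa>2$. Let the total rate be $\lambda=1/(C_0k)$. Since $s(v)\le l\le9k$, every path of length $l$ satisfies
\begin{equation}\label{stable}
0\le\lambda\overline S(P)\le1/2 .
\end{equation}
Put
\[
u_0=(a_0,z_0)=2u^*+(k,0),\qquad S_0=a_0+z_0,\qquad R_0=S_0^2-z_0^2+2q^* .
\]
Then $k\le S_0\le2k$ and $0\le R_0\le5k^2$. In (\ref{N}) take
\begin{equation}\label{theta}
\theta=S_0-\kappa a_0+\frac{R_0}{2(1/\lambda-S_0)},\qquad\text{so that}\qquad 2q^*+N(u_0)=0 .
\end{equation}
Finally, let $\one=(1,1)$, $b=\nabla N(u_0)$ and $\rho=3-2a^*+\frac12\,b\cdot\one$. These quantities are $O^*(1)$ and do not depend on $\eps$.

\begin{lem}\label{rho}
$|\rho|\ge2k$.
\end{lem}
\begin{proof}
Differentiating (\ref{N}) in the direction $\one$ and using (\ref{theta}) gives
\[
\rho=\Big[3-2a^*-z_0+2S_0+\frac{R_0}{1/\lambda-S_0}\Big]+(2-\kappa)\Big(\frac1\lambda-S_0\Big).
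\]
Since $0\le 2a^*+z_0\le28\eta$ and $1/\lambda-S_0\ge(C_0-2)k\ge16k$, the bracket lies in $[2k,8k]$. The last term is nonnegative if $\kappa\le2$, and it is at most $-10k$ if $\kappa>2$.
\end{proof}

\subsection{The weights}
Let
\[
f'=B\one=(3\kappa-2,\kappa-3),\qquad f=f'-(2,0).
\]
These vectors are independent, because $\beta\ne1/4$ means $\kappa\ne3$. The matrix $B$ is invertible, because $\beta$ is rational. Put $\omega=\eps^6$.

For line $i$, define
\[
\mu_i=\omega(1+\eps p_i),\qquad D_i=\frac{\eps(r_i-p_i\rho)}{1+\eps p_i},\qquad D_i'=-\frac{\eps^2p_i}{1+\eps p_i}.
\]
Let $\xi_i\in\mathbb R^2$ and $\varphi_i\in\mathbb R$ be given by
\begin{equation}\label{red}
f\cdot\xi_i=D_i,\qquad f'\cdot\xi_i=D_i',\qquad \varphi_i=\mu_i(\rho+D_i)^2-b\cdot\xi_i-\xi_i^TB\xi_i .
\end{equation}

For point $j$, define
\[
U_j=\omega(x_j+\rho+\eps y_j),\qquad \nu_j=\frac{U_j}{k-x_j+\rho},\qquad U_j'=\nu_j\rho-U_j+\frac{U_j^2}{2\omega\eps}.
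\]
Let $\zeta_j\in\mathbb R^2$ and $\psi_j\in\mathbb R$ be given by
\begin{equation}\label{blue}
B\zeta_j=-U_jf+U_j'f',\qquad \psi_j=\nu_j\rho^2-2U_j(k+2\rho)+\frac{U_j^2}{\omega}+\frac{U_j^2}{\nu_j}-b\cdot\zeta_j .
\end{equation}

By Lemma \ref{rho}, $|k-x_j+\rho|\ge k$ and the ratio $(x_j+\rho)/(k-x_j+\rho)$ lies in $[1/2,2]$. Hence
\begin{equation}\label{sizes}
\frac\omega3\le\mu_i,\nu_j\le3\omega,\qquad \xi_i,\varphi_i=O^*(\eps),\qquad D_i'=O^*(\eps^2),\qquad \zeta_j,\psi_j=O^*(\eps^5).
\end{equation}

The $i$th red tail receives the load $\mu_i$, and its stem receives the loads of Lemma \ref{stem} for $\sigma=(\xi_i,\varphi_i)$. The $j$th blue tail receives the load $\nu_j$, and its stem receives the loads for $\sigma=(\zeta_j,\psi_j)$. The two edges at $c$ receive the load $1/2-\eps^{10}$. All loads are then rounded to multiples of $\eps^{10}$. Rounding changes the values (\ref{azq}) of an arm by $O^*(\eps^{10})$, so it does not affect any relation $\equiv$.

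The loads determine vertex weights with sum $1$, and these weights are positive. Indeed, the loads along a leg are $4\eta+O^*(\eps)$, $2\eta+O^*(\eps)$, $\eta+O^*(\eps)$ and a positive number of order $\omega$, so they decrease strictly. The legs at a hub weigh at most $5\eta m\le1/20$ together, and $c$ has weight $2\eps^{10}$. The rates are $\lambda_v=\lambda w_v$.

\begin{lem}\label{squares}
Let $\delta_{ij}=p_ix_j+r_i-y_j$. For all $i,j$ and $0\le t\le k$,
\[
H(P_{ij}(t))\equiv\mu_i\Big(t-x_j+\frac{\eps\,\delta_{ij}}{1+\eps p_i}\Big)^2+\nu_j\,(t-x_j-D_i')^2 .
\]
\end{lem}
\begin{proof}
We omit the indices and write $\xi^{(1)}$ for the first coordinate of $\xi$. An edge at $c$ has $1-2g=2\eps^{10}$. Up to $O^*(\eps^{10})$, it adds $k/2$ to $a$ and nothing to $z$, to $q$, or to the factor $L-2a$ in (\ref{ext}). By (\ref{sizes}), a product of any two of $\mu$, $\nu$ and the coordinates of $\zeta$, squares included, is $O^*(\eps^{10})$. So Lemma \ref{stem} and (\ref{ext}) give, for the red arm $A$ and the blue arm $A'$,
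\begin{align*}
u(A)+u(A')&\equiv u_0+\xi+\zeta+(\mu t+\nu t')\one,\\
q(A)&\equiv q^*+\varphi+\mu\big(t^2+2(3-2a^*-2\xi^{(1)})t\big),\\
q(A')&\equiv q^*+\psi+\nu\big(t'^2+2(3-2a^*)t'\big).
\end{align*}
Expanding the quadratic $N$ at $u_0$ and dropping the same products,
\begin{align*}
N(u(A)+u(A'))\equiv{}&N(u_0)+b\cdot\xi+b\cdot\zeta+\xi^TB\xi+2\xi^TB\zeta\\
&+(\mu t+\nu t')(b\cdot\one+2f'\cdot\xi).
\end{align*}
Add the last three relations. Use (\ref{theta}), the definition of $\rho$, and the equalities $f'\cdot\xi=D'$ and $f'\cdot\xi-2\xi^{(1)}=D$. This yields
\begin{equation}\label{HG}
H\equiv\mu\big(t^2+2(\rho+D)t\big)+\nu\big(t'^2+2(\rho+D')t'\big)+\Gamma,
\end{equation}
where $\Gamma=(\varphi+b\cdot\xi+\xi^TB\xi)+(\psi+b\cdot\zeta)+2\xi^TB\zeta$. By (\ref{red}) and (\ref{blue}),
\[
\Gamma=\mu(\rho+D)^2+\nu\rho^2-2U(k+2\rho)+\frac{U^2}\omega+\frac{U^2}\nu-2UD+2U'D' .
\]
Now substitute the value of $U'$. Since $1/\mu=(1+D'/\eps)/\omega$ and $\nu D'^2=O^*(\eps^{10})$,
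\[
\Gamma\equiv\mu(\rho+D)^2+\nu(\rho+D')^2-2U(k+2\rho+D+D')+\frac{U^2}\mu+\frac{U^2}\nu .
\]
The length constraint $k=t+t'$ completes both squares in (\ref{HG}):
\[
H\equiv\mu\Big(t+\rho+D-\frac U\mu\Big)^2+\nu\Big(t'+\rho+D'-\frac U\nu\Big)^2 .
\]
For the first square,
\[
x+\rho+D-\frac U\mu=\frac{\eps p(x+\rho)+\eps(r-p\rho)-\eps y}{1+\eps p}=\frac{\eps\,\delta}{1+\eps p}.
\]
For the second, $U/\nu=k-x+\rho$ gives $t'+\rho+D'-U/\nu=-(t-x-D')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\tau=\beta\theta+(1-\beta)\overline T_1(c)$ and $\tau'=\tau+\eps^9$. By Corollary \ref{thr} and (\ref{stable}), $F-\tau$ equals $H$ times a factor in $[\beta\lambda/2,\beta\lambda]$.

If $\delta_{ij}=0$, then Lemma \ref{squares} gives $H(P_{ij}(x_j))\equiv\nu_jD_i'^2\equiv0$. Hence $F(P_{ij}(x_j))=\tau+O^*(\eps^{10})<\tau'$. This path is integral when $x_j$ is an integer.

If $\delta_{ij}\ne0$, then $|\delta_{ij}|\ge M^{-4}$. The two numbers that are squared in Lemma \ref{squares} differ by $\eps(\delta_{ij}-\eps p_i)/(1+\eps p_i)$, which is at least $\eps M^{-4}/2$ in absolute value. Using $X^2+Y^2\ge(X-Y)^2/2$ and (\ref{sizes}), we obtain for every $t$
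\[
H(P_{ij}(t))\ge\frac{\eps^8}{24M^8}-O^*(\eps^{10}).
\]
Since $1/\lambda=O^*(1)$, this gives $F(P_{ij}(t))>\tau'$ when $C'$ is large enough.

Each load is computed with a constant number of operations on rationals of $O(\log K)$ bits. After rounding, the loads have a common denominator. So the hub weights and $\overline T_1(c)$ also have $O(\log K)$ bits, and they take $O(m)$ operations.
\end{proof}

\subsection{Consequences}
In an instance of Hopcroft's problem, vertical lines can be tested by sorting and then removed. The numbers of points and lines can be made equal by repetition.

\begin{cor}\label{unit}
Let $\beta\in(0,1]\setminus\{1/4\}$ be rational and let $\gamma>0$. Under (H1), a queue $l$-core cannot be found in $O(n^{4/3-\gamma})$ expected time, even for $l=9$ on trees with unit edge lengths, diameter $10$ and positive rates of $O(\log n)$ bits.
\end{cor}
\begin{proof}
Map the abscissae into $[0,1]$ by an affine change of the $x$-coordinate, and apply Theorem \ref{main} with $k=1$. Comparing the optimal value with $\tau'$ decides the instance.
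\end{proof}

In particular, (H1) excludes a running time $h(l)\,n^{4/3-\gamma}$ for every function $h$.

\begin{cor}\label{grid}
Let $\beta\in(0,1]\setminus\{1/4\}$ be rational and let $\gamma>0$.
\begin{enumerate}
\item Under (H1), an integral queue $l$-core cannot be found in $n^{4/3-\gamma}(\log l)^{O(1)}$ expected time.
\item Under (H2), for each fixed $0<\alpha\le1/3$, it cannot be found in $O((nl)^{1-\gamma})$ expected time on the instances with $l=\Theta(n^\alpha)$.
\end{enumerate}
\end{cor}
\begin{proof}
For the first part, translate the abscissae into $\{0,\dots,k\}$ with $k=m^{O(1)}$ and apply Theorem \ref{main}.

For the second part, put $k=\lceil m^\alpha\rceil$. Cover the abscissae by $O(m^{1/3-\alpha})$ intervals of length $k$ with integer ends. Translate each interval that contains a point to $[0,k]$, and apply Theorem \ref{main} to its points and all the lines. The total expected time would be
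\[
O\big(m\log m+m^{1/3-\alpha}\,(m+m^{(1+\alpha)(1-\gamma)})\big).
\]
This is $O(m^{4/3-\gamma'})$ for some $\gamma'>0$, contrary to (H2).
\end{proof}

\begin{rem}\label{oneend}
Both corollaries remain true if one end of the path must be a vertex, except that the edge lengths in Corollary \ref{unit} become rationals in $(0,1]$ and the diameter is at most $10$. Arrange that all $x_j<k$, and shorten the $j$th blue tail to length $k-x_j$ without changing any load. The paths of length $l$ are now the $P_{ij}(t)$ with $t\ge x_j$. Their values $H$ are unchanged, and $P_{ij}(x_j)$ ends at a leaf. The proof of Theorem \ref{main} applies with the new value of $\overline T_1(c)$.
\end{rem}

\section{Algorithm for the integral $l$-core}
In this section, $\beta\in(0,1]$ is arbitrary. Two known results are used.
\begin{itemize}
\item One can preprocess $h$ affine functions on $\mathbb R^2$ in $O(h\log h)$ time so that the smallest one at a query point is found in $O(\log h)$ time \cite{PH77,K83}.
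\item Consider a minimization problem whose instances of constant size take constant time. Suppose that, for an instance of size $h$, time $\Delta(h)$ suffices to decide whether the optimum is below a given value, and to form a constant number of instances of size at most $\lceil h/2\rceil$ whose smallest optimum is the optimum. If $\Delta(h)/h$ is increasing, then the problem can be solved in $O(\Delta(h))$ expected time \cite{C99}.
\end{itemize}

\begin{lem}\label{pairs}
Let $X$ and $Y$ be nonempty sets of at most $h$ arms at $c$, $h\ge2$, such that each arm of $X$ meets each arm of $Y$ only at $c$. Given $\overline T_1(c)$ and the values (\ref{azq}) of the arms, a pair $(A,A')\in X\times Y$ that minimizes $F(A\cup A')$ can be found in $O(h\log^2h)$ expected time.
\end{lem}
\begin{proof}
Halving both sets gives four subproblems. So it suffices to decide in $O(h\log^2h)$ time whether some pair has $F<\tau$.

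Sort $Y$ by $a+z$ and build a balanced binary tree on this order. By Lemma \ref{arms}, the arms that form a stable path with a given $A\in X$ are a prefix of the order. This settles the case $\tau=\infty$. For finite $\tau$, choose $\theta$ as in Corollary \ref{thr}. A stable pair has $F<\tau$ exactly when
\[
\big[q(A)+N(u(A))-N(0)\big]+\big[q(A')+N(u(A'))+2u(A)^TBu(A')\big]<0 .
\]
For fixed $A'$, the second bracket is an affine function of $u(A)\in\mathbb R^2$. Preprocess these functions at every node of the binary tree, in $O(h\log^2h)$ total time. Each prefix is a union of $O(\log h)$ nodes, so each $A$ is tested in $O(\log^2h)$ time.
\end{proof}

\noindent\textbf{Algorithm[IQC]}
\begin{enumerate}
\item Compute the weights on the two sides of every edge, and $\overline T_1(v)$ for every vertex $v$. Run Steps 2--5 with $T'=T$. Loads always refer to the whole tree $T$.
\item If $T'$ is a single edge, evaluate the at most two paths of length $l$ in it that contain one of its vertices, and return.
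\item Otherwise, let $T'$ have $h$ edges. Split it into subtrees $T'_1$ and $T'_2$ that share only a vertex $c$ and have at most $2h/3$ edges each.
\item For $t=0,\dots,l$, let $X$ be the set of arms at $c$ of length $t$ in $T'_1$, and let $Y$ be the set of arms of length $l-t$ in $T'_2$. If both sets are nonempty, apply Lemma \ref{pairs}.
\item Run Steps 2--5 on $T'_1$ and on $T'_2$.
\item Output the best path found.
\end{enumerate}

\begin{thm}\label{upper}
For integer edge lengths and integer $l$, Algorithm IQC finds an integral queue $l$-core in $O(nl\log^3n)$ expected time. For arbitrary lengths, a best path of length $l$ with both ends at vertices can be found in $O(n\log^3n)$ expected time.
\end{thm}
\begin{proof}
A path in $T'$ lies in $T'_1$, lies in $T'_2$, or is the union of an arm in each. In the last case, the arms of an integral path have integer lengths, so the path is covered by Step 4. When a path slides inside one edge, $\overline S$ and $\overline{S^2}$ are constant and $\overline T_1$ is affine in its position. So Step 2 finds a best path in that edge. Every path evaluated is integral and has length $l$, which proves correctness.

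Step 1 takes $O(n)$ time, since moving across an edge of length $\ell$ towards a side of weight $g$ changes $\overline T_1(v)$ by $\ell(1-2g)$. The split in Step 3 is found in $O(h)$ time by grouping the branches at a centroid. One traversal from $c$ computes, by (\ref{ext}), the values of all arms that end at vertices. Each edge contains the end of at most one arm of length $t$, and (\ref{ext}) gives its values in constant time. Hence Step 4 takes $O(lh\log^2h)$ expected time. The recursion has $O(\log n)$ levels, and the subtrees on one level are edge-disjoint. This gives the first bound.

For paths with both ends at vertices, Step 2 keeps only an edge of length exactly $l$. In Step 4, sort the arms that end at vertices by length, and apply Lemma \ref{pairs} to each pair of groups whose lengths add up to $l$. Each arm occurs in at most one call, so the step takes $O(h\log^2h)$ expected time.
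\end{proof}

\section{Summary and conclusion}
In this paper, Hopcroft's problem was reduced to the stochastic queue $l$-core problem for every fixed rational $\beta\in(0,1]\setminus\{1/4\}$. The value $1/4$ is excluded only because the vectors $f$ and $f'$ are then parallel, and we do not claim that this case is easier.

For these values of $\beta$, the complexity depends on where the path may end. With both ends at vertices, almost linear expected time suffices. With ends at integer positions, $O(nl\log^3n)$ expected time suffices, and under (H2) the exponent is optimal for $l=\Theta(n^\alpha)$, $0<\alpha\le1/3$. With at least one unrestricted end, (H1) excludes every exponent below $4/3$, already for $l=9$. We have not proved a matching upper bound in this last case.

\end{document}
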